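\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{On the Memory of Recurrent Neural Networks in Temporal Point Processes:\\ Matching Bounds for Every Smooth Hawkes Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent neural network (RNN) model of a temporal point process (TPP) carries the event history through its recurrent weight matrices. Chen, Fang and Yu proved excess risk bounds for such models under Hawkes processes. Their networks have recurrent rank one for the exponential kernel, and a rank polynomial in the sample size for a general kernel. In this paper, we determine how far the rank can be reduced, for every positive $C^2$ kernel. The answer is governed by a Hankel-type index $\kappa(\eps)\le 1+\log(1/\eps)$ of the kernel. At bounded depth, excess risk $\eps^{\Theta(1)}$ requires the rank times the logarithm of the width to be of order $\kappa(\eps)\log(1/\eps)$, where widths are taken at least polynomial in $1/\eps$. This lower bound allows exponentially large weights, and a single layer attains it. In particular, a bounded rank permits a polynomial learning rate if and only if the kernel is an exponential polynomial, while logarithmically many recurrent neurons suffice for every kernel.
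\end{abstract}

\section{Introduction}

A temporal point process (TPP) describes random event times through a conditional intensity, the rate of a new event given the past \cite{daley}. In a Hawkes process \cite{hawkes}, each event adds a shifted copy of a kernel $\mu$ to this intensity. Neural TPP models \cite{du,mei} replace the sum over past events by the state of a recurrent neural network (RNN), which is updated once per event. They rest on the premise that a history can be compressed into a short vector.

Chen, Fang and Yu \cite{cfy} gave these models a non-asymptotic theory. Their construction uses the Markov property of the exponential kernel, for which one number summarizes the history. They expand a general $C^k$ kernel in a Fourier series and store two numbers for each frequency. To reach excess risk $\eps$, the resulting network passes about $\eps^{-1/(k-1)}$ numbers from one event to the next. They ask whether smaller or shallower networks would do.

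We answer this question for the recurrent part of the network. Call the total rank of the recurrent weight matrices the \emph{recurrent rank}. It is at most the number of neurons that feed back, and it is the dimension of the latent state of a low-rank RNN \cite{mo}. How large must the recurrent rank be for a given kernel, and can width, depth or large weights make up for a small rank?

Three difficulties arise.
(a) \textit{Nonlinear encoding.} The state dimension of a linear model is bounded below by a Hankel rank. A nonlinear network can pack many numbers into one coordinate, so this argument does not apply.
(b) \textit{Average-case loss.} A lower bound on the excess risk must use histories of non-negligible probability. A smooth kernel blurs the event times, so different histories can have almost the same future intensity.
(c) \textit{Large weights.} The weights in \cite{cfy} grow faster than any polynomial. At that scale, a covering argument based on Lipschitz constants does not exclude even rank one.

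We treat them as follows.
(a) We count the forecasts that a network must be able to tell apart.
(b) We prove a small-ball inequality for sums of randomly shifted kernels. Shift invariance turns one well-conditioned Hankel minor into a set of histories of large probability.
(c) We replace $\tanh$ by a rational function in the last time step and count sign patterns in the state variables. The weight bound $B$ then enters only through $\log\log B$.

Our contributions are the following.

(i) We prove a lower bound on the recurrent rank for every positive $C^2$ kernel and every depth. The closest result we know is that of Song \cite{song}, who determines the state dimension of \emph{linear} forecasters for a time series with algebraically decaying memory; see also \cite{li}. The results for nonlinear RNNs in \cite{song,wang} concern stability and the decay of memory. Our bound assumes neither linearity nor stability.

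(ii) We match the lower bound with one layer, for every kernel and rank. Markov approximations of Hawkes processes by exponential or Erlang kernels are well known \cite{duarte,khabou}. Our construction combines a linear state of this kind with two short lists of event times. We also show that one layer with $O(\log n)$ recurrent neurons improves the rates of \cite[Theorem 1]{cfy} for $n$ observed sequences.

(iii) We obtain a converse to the Markov construction of \cite{cfy}. Networks of bounded depth, polynomial width and bounded recurrent rank learn at a polynomial rate exactly when the kernel is an exponential polynomial. We also compute the optimal rates at each rank for Gaussian and power-law kernels.

Section \ref{sec:pre} fixes the setting and Section \ref{sec:main} states the main results. Sections \ref{sec:lower} and \ref{sec:upper} present the steps of the lower bound and of the construction. Section \ref{sec:kernels} treats classical kernels and Section \ref{sec:disc} concludes. All proofs are in the supplementary material.

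\section{Preliminaries}\label{sec:pre}

\subsection{Framework Specification}

We use the framework of \cite{cfy}. An event sequence $S=(t_1,\dots,t_{N_e})$ on a fixed interval $[0,T]$ has the Hawkes intensity
\begin{equation}\label{eq:hawkes}
\lambda^*(t)=\lambda_0(t)+\sum_{j:\,t_j<t}\mu(t-t_j).
\end{equation}
We put $t_0=0$ and $t_{N_e+1}=T$. For a predictable intensity $\lambda$ that lies between two positive constants, the loss and the excess risk are
\[
\mathrm{loss}(\lambda,S)=\int_0^T\lambda(t)\dd t-\sum_{j=1}^{N_e}\log\lambda(t_j),\qquad
\ER(\lambda)=\mathbb E[\mathrm{loss}(\lambda,S)-\mathrm{loss}(\lambda^*,S)].
\]
Given $n$ independent sequences, an empirical risk minimizer (ERM) $\hat\lambda$ minimizes their average loss over a given class. The compensator formula gives $\ER(\lambda)=\mathbb E\int_0^T\{\lambda-\lambda^*-\lambda^*\log(\lambda/\lambda^*)\}\dd t$. From $1-1/u\le\log u\le2(\sqrt u-1)$ we get
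\begin{equation}\label{eq:sandwich}
\mathbb E\int_0^T\big(\sqrt\lambda-\sqrt{\lambda^*}\big)^2\dd t\ \le\ \ER(\lambda)\ \le\ \mathbb E\int_0^T\frac{(\lambda-\lambda^*)^2}{\lambda}\dd t .
\end{equation}

\subsection{RNN Structure}

The RNN-TPP of \cite{cfy} with $L$ layers is defined, for $t\in(t_j,t_{j+1}]$, by $h^{(0)}(t)=(t,t_j)^\top$ and
\begin{align}
h^{(l)}(t)&=\tanh\big(W_x^{(l)}h^{(l-1)}(t)+W_h^{(l)}h_j^{(l)}+b^{(l)}\big),\qquad 1\le l\le L,\label{eq:rnn}\\
\lambda(t;S)&=f\big(W_x^{(L+1)}h^{(L)}(t)+b^{(L+1)}\big).\nonumber
\end{align}
Here $h_0^{(l)}=0$, $h_{j+1}^{(l)}=h^{(l)}(t_{j+1})$, and $f(u)=(u\vee l_f)\wedge u_f$ with $0<l_f<u_f$. The input $(t,t-t_j)$ gives the same results, as it differs by a fixed invertible linear map.

The \emph{recurrent rank} is $\sum_{l=1}^L\rank W_h^{(l)}$. We write $\mathcal F_r(L,D,B)$ for the class of $L$-layer RNN-TPPs with recurrent rank at most $r$, widths at most $D$, and all weight matrices and bias vectors of spectral norm at most $B$. The class of \cite{cfy} is the case $r=LD$.

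\subsection{Memory Index of a Kernel}

\begin{definition}\label{def:kappa}
For $0<\eps<1$, the memory index $\kappa(\eps)$ of $\mu$ is the least integer $m\ge1$ for which there are real functions $\phi_1,\psi_1,\dots,\phi_m,\psi_m$ with
\begin{equation}\label{eq:kappa}
\Big|\mu(x+y)-\sum_{p=1}^m\phi_p(x)\psi_p(y)\Big|\le\eps\quad\text{for all }x,y\in[a,T/2-a],\qquad a=T\eps^{1/m}.
\end{equation}
\end{definition}

Thus $\kappa(\eps)$ is a numerical rank of the Hankel kernel $\mu(x+y)$, with a margin of width $a$ removed. The reason for the margin is that, outside an event of probability $\eps$, no window of length $a$ contains more than $O(m)$ events. Those events can be stored one by one. Condition \eqref{eq:kappa} is vacuous when $a>T/4$, and it becomes weaker as $\eps$ grows. Hence
\begin{equation}\label{eq:basic}
\kappa\text{ is nonincreasing in }\eps,\qquad 1\le\kappa(\eps)\le1+\log(1/\eps).
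\end{equation}

\subsection{Notations}

We write $\ell=T/2$ and $|E|$ for the Lebesgue measure of a set $E$. The ball $W^{s,\infty}(I,\Lambda)$ consists of the functions on $I$ whose weak derivatives of orders $0,\dots,s$ are bounded by $\Lambda$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $T$, $\mu$ and the constants in (A1)--(A2) below, and so do the thresholds in ``small $\eps$'' and ``large $n$''. We write $u\asymp v$ if $cv\le u\le Cv$, and $\tilde O$ hides powers of $\log n$. A \emph{shallow network} is a function $\sum_iv_i\tanh(w_i^\top x+b_i)$.

\section{Main Results}\label{sec:main}

We make three assumptions on model \eqref{eq:hawkes}.

(A1) $\lambda_0\in W^{s,\infty}([0,T],B_0)$ for an integer $s\ge1$, and $\lambda_0\ge B_1>0$.

(A2) $\mu\in C^k([0,T])\cap W^{k,\infty}([0,T],C_0)$ for an integer $k\ge2$, and $\mu\ge0$.

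(A3) $\mu(0)>0$.

They hold in the general case of \cite[Theorem 1]{cfy}, where the kernel is a positive function. We do not need the condition $\int_0^T\mu<1$ imposed there. Assumption (A3) is used only for lower bounds.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume (A1)--(A3) and let $\eps$ be small. Let $L,D\ge1$, $r\ge0$, $B\ge e$ and $0<l_f<u_f$ be arbitrary. If some $\lambda\in\mathcal F_r(L,D,B)$ has $\ER(\lambda)\le\eps^{17}$, then
\begin{equation}\label{eq:lower}
(r+1)\,L\,\log\Big(\frac{LD\log B}{\eps}\Big)\ \ge\ c\,\kappa(\eps)\log\frac1\eps .
\end{equation}
\end{theorem}

\begin{theorem}[Matching construction]\label{thm:upper}
Assume (A1)--(A2) and let $\eps$ be small. Let $l_f=B_1\wedge1$ and $C\log(1/\eps)\le u_f\le\eps^{-1/4}$. For every $r\ge1$ there is $\lambda\in\mathcal F_r(1,D,D)$ with $\ER(\lambda)\le\eps$ and
\[
\log D\ \le\ C\Big(1+\frac{\kappa(\eps)}r\Big)\log\frac1\eps .
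\]
\end{theorem}

At bounded depth and width polynomial in $1/\eps$, rank $\kappa(\eps)$ is therefore enough for excess risk $\eps$, and rank $c\kappa(\eps)-1$ is needed for excess risk $\eps^{17}$. We have not optimized the exponent $17$. It changes $\log(1/\ER)$ only by a constant factor, so the two theorems determine the order of $\log(1/\ER)$ for every kernel. To state this in terms of the sample size, define
\begin{equation}\label{eq:vn}
v_n=v_n(r)=\sup\big\{v\in(0,\log n]:\ v\,\kappa(e^{-v})\le r\log n\big\}.
\end{equation}

\begin{theorem}[Optimal rate at a given rank]\label{thm:rate}
Assume (A1)--(A3) and fix $A\ge1$. The following hold for large $n$ and all $r\ge1$, with constants and threshold that may also depend on $A$.

(i) Let $D=\lceil n^{1/4}\rceil$, $l_f=B_1\wedge1$ and $u_f=\log^2n$. With probability at least $1-1/n$, every ERM over $\mathcal F_r(1,D,D)$ satisfies $\ER(\hat\lambda)\le e^{-cv_n}$.

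(ii) If $v_n\le c\log n$, then every $\lambda\in\mathcal F_r(L,n^A,\exp(n^A))$ with $L\le A$ and any $l_f,u_f$ satisfies $\ER(\lambda)\ge e^{-Cv_n}$.
\end{theorem}

So for each kernel and rank, either the ERM has a polynomial rate, or the best possible excess risk is $\exp(-\Theta(v_n))$ and the ERM attains it. The class in (i) does not depend on $\mu$. Part (ii) holds for every network in its class, and hence for every training method.

The last result shows that a logarithmic rank does not have to be paid for in width.

\begin{theorem}[Logarithmically many recurrent neurons]\label{thm:log}
Assume (A1)--(A2) and put $\nu=s\wedge k$. For large $N$ there is a one-layer RNN-TPP of width at most $CN\log^2N$ and norms at most $N^C$, with $l_f=B_1\wedge1$ and $u_f=C\log N$, such that $W_h^{(1)}$ has at most $C\log N$ nonzero columns and
\[
\ER(\lambda)\le CN^{-2\nu}\log^2N .
\]
For $N=\lceil n^{1/(4\nu+2)}\rceil$, with probability at least $1-1/n$, every ERM over the networks with these size bounds has excess risk $\tilde O(n^{-\nu/(2\nu+1)})$.
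\end{theorem}

\begin{remark}
The corresponding bound in \cite[Theorem 1(iii)]{cfy} is $\tilde O\big(n^{-\frac12(\frac s{s+1}\wedge\frac{k-1}{k+4})}\big)$. It uses two layers, superpolynomial weights and polynomial rank. Theorem \ref{thm:log} improves all four quantities. We do not claim that its exponent is optimal. Its rank is optimal in the worst case, by Section \ref{sec:kernels}.
\end{remark}

\section{Lower Bound on the Memory}\label{sec:lower}

We stop the process at time $\ell=T/2$ and study the intensity that a model predicts on $(\ell,T]$ if no further event occurs. The plan of fixing the number of events and then using a small-ball estimate comes from the quantization of jump processes \cite{aurzada}. There the jumps are visible in the path. Here they are hidden in a sum of smooth functions.

Throughout this section $\eps$ is small, $R=\kappa(\eps)-1$, and $a=T\eps^{1/R}$ when $R\ge1$. Let $H=L^2([0,\ell],\mathrm dy/\ell)$ with norm $\|\cdot\|$. For $x\in[0,\ell]$, define $\gamma(x)=\mu(x+\cdot)$ and $\gamma'(x)=\mu'(x+\cdot)$ in $H$.

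\subsection{Shifted Kernels Are in General Position}

\begin{lemma}\label{lem:position}
Assume (A2) and $R\ge2$. For every subspace $V\subset H$ of dimension at most $R/2$,
\[
\big|\{x\in[0,\ell]:\dist(\gamma'(x),V)>\eps^2\}\big|\ge a .
\]
\end{lemma}

Since $(a/T)^{R/2}=\eps^{1/2}$, placing $R/2$ events in general position costs only a fixed power of $\eps$ in probability.

\subsection{An Accurate Model Has Many Forecasts}

Let $m=\lfloor c_1R\rfloor$, where $c_1\in(0,1/2]$ is a constant chosen in the proof of Lemma \ref{lem:packing}, and let $U=B_0+mC_0$. For $x\in(0,\ell)^m$ with distinct coordinates, let $S_x$ be the sequence whose events are $\ell-x_1,\dots,\ell-x_m$. The true forecast and the truncated forecast of a model $\lambda$ are
\[
F_x=\lambda_0(\ell+\cdot)+\sum_{i=1}^m\gamma(x_i),\qquad G_x=\lambda(\ell+\cdot\,;S_x)\wedge U .
\]
Both lie in $H$ and take values in $[0,U]$.

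\begin{lemma}\label{lem:packing}
Assume (A1)--(A3) and $m\ge1$. If $\ER(\lambda)\le\eps^{17}$, then there are $\lceil\eps^{-m}\rceil$ points $x$ whose forecasts $G_x$ are pairwise more than $\eps^8$ apart in $H$.
\end{lemma}

\begin{remark}
Lemma \ref{lem:packing} does not use the architecture. Any model of this accuracy whose forecast is determined by a finite memory needs $m\log_2(1/\eps)$ bits.
\end{remark}

\subsection{A Network of Low Rank Has Few Forecasts}

\begin{lemma}\label{lem:count}
Let $m\ge1$ and $\lambda\in\mathcal F_r(L,D,B)$ with $B\ge e$. If $\lceil\eps^{-m}\rceil$ of the forecasts $G_x$ are pairwise more than $\eps^8$ apart, then
\[
m\log(1/\eps)\le C(r+1)L\log(LD\log B/\eps).
\]
\end{lemma}

Rational approximation of activations \cite{telgarsky} and the counting of sign patterns \cite{warren,gj} are established tools. Sign patterns are usually counted as the weights vary. We fix the weights and vary the $r+1$ numbers through which the network sees the history. Theorem \ref{thm:lower} follows from Lemmas \ref{lem:packing} and \ref{lem:count}.

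\section{Matching Construction}\label{sec:upper}

We first build a finite machine for the Hawkes intensity and then simulate it by an RNN-TPP. As in \cite{cfy}, we discard sequences with too many events. We also need a local form of this truncation.

\begin{lemma}\label{lem:tail}
Assume (A1)--(A2). For all integers $K\ge1$ and all $0<a\le T$, we have $\mathbb P(N_e\ge K)\le e^{-cK}$ and
\[
\mathbb P(\text{some closed interval of length }3a\text{ contains more than }K\text{ events})\le C(a/T)^{cK}.
\]
\end{lemma}

\subsection{Register Machines}

Let $Q=\lceil1/\eps\rceil$, $\Delta=T/Q$, $\Gamma=\{0,\Delta,\dots,T-\Delta\}$ and $M=\lceil\eps^{-2}\rceil$. Write $\bar t$ for the largest point of $\Gamma$ not exceeding $t$. Let $Z=\{T\}\cup\bigcup_{i=1}^Q(i\Delta-\eps^4\Delta,i\Delta)$, so that $|Z|=T\eps^4$.

A \emph{machine with $K$ registers} is a family of tables $A_{pq}:\Gamma^2\times\{-M,\dots,M\}\to[-M,M]$, for $0\le p\le K$ and $1\le q\le K$, which are integer valued for $p\ge1$. Its registers start at $d_{0,p}=0$. Its update and its output are
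\begin{equation}\label{eq:machine}
d_{j,p}=\sum_{q=1}^KA_{pq}(\bar t_j,\bar t_{j-1},d_{j-1,q}),\qquad
\mathrm{out}(t)=\sum_{q=1}^KA_{0q}(\bar t,\bar t_j,d_{j,q}),\quad t\in(t_j,t_{j+1}].
\end{equation}
A sequence is \emph{admissible} if it has no event in $Z$ and all registers stay in $[-M,M]$. Each table reads only one register, which is what keeps the simulating network narrow.

\begin{lemma}\label{lem:machine}
Assume (A1)--(A2) and let $\eps$ be small. There are a machine with at most $C\kappa(\eps)$ registers and an event $\Omega$ with $\mathbb P(\Omega^c)\le C\eps^4$ such that, on $\Omega$, the sequence is admissible, $N_e\le C\log(1/\eps)$, and
\[
\int_0^T(\mathrm{out}(t)-\lambda^*(t))^2\dd t\le\eps^{3/2}.
\]
\end{lemma}

The machine lists the earliest and the most recent events. It projects the future effect of all other events onto a subspace of dimension at most $2\kappa(\eps)$ that moves with time. This second part follows the realization of time-varying linear systems from their Hankel blocks \cite{dewilde}.

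\subsection{Simulation by One Layer}

\begin{lemma}\label{lem:simulate}
Let $\eps$ be small, $K\le1/\eps$ and $r\ge1$. For every machine with $K$ registers there is a one-layer RNN-TPP of recurrent rank at most $r$, with width and norms at most $\eps^{-C\lceil K/r\rceil}$, whose output before $f$ is within $\eps$ of $\mathrm{out}(t)$ for all admissible sequences and all $t\in(0,T]\setminus Z$.
\end{lemma}

The network stores $\lceil K/r\rceil$ registers as the digits of one coordinate, a device familiar from \cite{ss}. Theorem \ref{thm:upper} follows from Lemmas \ref{lem:machine} and \ref{lem:simulate}.

\section{Memory of Classical Kernels}\label{sec:kernels}

An \emph{exponential polynomial} is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. The building blocks of \cite{cfy}, exponentials and trigonometric functions, are of this form. Part (i) below rests on the classical description of Hankel kernels of finite rank, due to Kronecker and Levi-Civita.

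\begin{theorem}\label{thm:kernels}
Assume (A2) and let $\alpha,\beta,\rho>0$. As $\eps\to0$:

(i) $\kappa(\eps)$ is bounded if $\mu$ is an exponential polynomial, and $\kappa(\eps)\to\infty$ otherwise;

(ii) if $\mu(t)=\alpha e^{-\beta t^2}$, then $\kappa(\eps)\asymp\log(1/\eps)/\log\log(1/\eps)$;

(iii) if $\mu(t)=\alpha(t+\beta)^{-\rho}$, then $\kappa(\eps)\asymp\log(1/\eps)$.
\end{theorem}

If $\kappa$ is bounded, then $v_n(1)\asymp\log n$, and rank one gives a polynomial rate by Theorem \ref{thm:rate}(i). If $\kappa(\eps)\to\infty$, then $v_n(r)=o(\log n)$ for each fixed $r$, and the excess risk is at least $n^{-o(1)}$ by Theorem \ref{thm:rate}(ii). This is the converse announced in the introduction. Solving \eqref{eq:vn} gives the table below for the networks of Theorem \ref{thm:rate}. The last column applies when $r$ is at most a small multiple of the middle column.

\begin{center}
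\begin{tabular}{lll}
\toprule
Kernel & Rank for a polynomial rate & Best excess risk at a smaller rank $r\ge1$\\
\midrule
Exponential polynomial & $1$ & --\\
Gaussian & $\Theta(\log n/\log\log n)$ & $\exp(-\Theta(\sqrt{r\log n\log\log n}))$\\
Power law & $\Theta(\log n)$ & $\exp(-\Theta(\sqrt{r\log n}))$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The power law is analytic on $[0,T]$, and by \eqref{eq:basic} no $C^2$ kernel has an index of larger order. The worst-case rank therefore does not depend on the smoothness $k$, unlike the rank of the Fourier construction.
\end{remark}

\section{Discussion}\label{sec:disc}

We have determined, kernel by kernel, the trade-off between recurrent rank, width and excess risk for RNN-TPPs under linear Hawkes processes. Up to constant factors, no network of bounded depth does better than a linear state together with two lists of event times.

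Several questions remain. First, we find $\log(1/\ER)$ only up to constants. These depend on $T$, and the lower bound is driven by sequences with unusually many events, so it is a statement about high accuracy on a fixed window. Second, we do not know whether the factor $L$ in \eqref{eq:lower} is sharp for growing depth, or whether $\log B$ can be removed. Third, we have not treated marks or a nonlinear link. A bounded link makes long sequences rarer, which may change the index.

\newpage
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Proofs in Sections 3 and 4}

\subsection{Proof of Lemma \ref{lem:position}}

By the minimality of $\kappa(\eps)$, condition \eqref{eq:kappa} fails for $R$. So $I=[a,\ell-a]$ is nonempty, and $\mu(x+y)$ is not within $\eps$ of any sum of $R$ products on $I^2$. Also $R\le\log(1/\eps)$ by \eqref{eq:basic}.

\textbf{Step 1.} Find a well-conditioned minor. We use the maximal-volume principle \cite{gt}. Let $\mathcal D_0=1$, and let $\mathcal D_j$ be the maximum of $|\det(\mu'(x_p+y_q))_{p,q\le j}|$ over nodes in $I$. Suppose $j<R$ and $\mathcal D_j>0$. With $P$ a maximizing matrix, put
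\[
k_j(x,y)=\sum_{p,q\le j}\mu'(x+y_q)(P^{-1})_{qp}\,\mu'(x_p+y),\qquad k_0=0 .
\]
The Schur complement formula gives $|\mu'(x+y)-k_j(x,y)|\le\mathcal D_{j+1}/\mathcal D_j$ on $I^2$. Hence $\mu(x+y)$ is within $T\mathcal D_{j+1}/\mathcal D_j$ of $\mu(a+y)+\int_a^xk_j(u,y)\dd u$, which is a sum of $j+1\le R$ products. It follows by induction that $\mathcal D_{j+1}>(\eps/T)\mathcal D_j>0$ for all $j<R$.

Now fix maximizing nodes $x_p,y_q$ for $j=R$. By Cramer's rule, the entries of $P^{-1}$ have modulus at most $\mathcal D_{R-1}/\mathcal D_R<T/\eps$. Thus for every $w\in\mathbb R^R$ with $\|w\|_\infty=1$ there is $q$ with $|\sum_pw_p\mu'(x_p+y_q)|\ge\eps/(TR)$.

\textbf{Step 2.} Shift the minor. Let $|h|\le a$ and $\|w\|_\infty=1$. The function $\sum_pw_p\gamma'(x_p+h)$ is $RC_0$-Lipschitz, and it has modulus at least $\eps/(TR)$ at some point $y_q-h\in[0,\ell]$. Therefore, for small $\eps$,
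\begin{equation}\label{eq:indep}
\Big\|\sum_{p=1}^Rw_p\gamma'(x_p+h)\Big\|\ge c\,\eps^{3/2}R^{-2}>R\eps^2 .
\end{equation}
Let $E$ be the set in the lemma. If more than $R/2$ of the points $x_p+h$ were outside $E$, the projections of the corresponding vectors $\gamma'(x_p+h)$ onto $V$ would be linearly dependent. This would give a $w$ violating \eqref{eq:indep}. Hence
\[
R|E|\ \ge\ \int_{-a}^a\#\{p:x_p+h\in E\}\dd h\ \ge\ 2a\cdot\frac R2 ,
\]
and $|E|\ge a$. \qed

\subsection{Proof of Lemma \ref{lem:packing}}

Since $m\ge1$ and $c_1\le1/2$, we have $R\ge2$ and $m\le R/2$.

\textbf{Step 1.} Most forecasts are accurate. Split $[0,\ell]$ into $J$ equal intervals, where $J$ is a constant such that $\mu\ge\mu(0)/2$ on $[0,\ell/J]$. Put $b_1=B_1\wedge(\mu(0)/2)$. The intensity at the $i$-th event within one of these intervals is at least $ib_1$. If the intervals contain $m_1,\dots,m_J$ events with sum $m$, then $\prod_im_i!\ge m!J^{-m}$. The density of a sequence that has exactly $m$ events, all in $[0,\ell]$, therefore satisfies
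\[
\prod_{i=1}^m\lambda^*(t_i)\exp\Big(-\int_0^T\lambda^*\dd t\Big)\ge m!\,(b_1/J)^me^{-UT}=m!\,c_2^m\,e^{-B_0T},\qquad c_2=\frac{b_1e^{-C_0T}}J .
\]
On such a sequence $\lambda^*\le U$, so $(\sqrt\lambda-\sqrt{\lambda^*})^2\ge(\lambda\wedge U-\lambda^*)^2/(4U)$. The factor $m!$ turns an integral over ordered times into one over the cube. Thus \eqref{eq:sandwich} gives
\[
\ER(\lambda)\ge\frac{c\,c_2^m}U\int_{[0,\ell]^m}\|G_x-F_x\|^2\dd x .
\]
As $m\le c_1\log(1/\eps)$, we can choose $c_1$ so that $(c_2T)^m\ge\eps^{1/4}$. Then $(c_2a)^m\ge\eps^{1/4}\eps^{m/R}\ge\eps^{3/4}$. By Markov's inequality,
\begin{equation}\label{eq:markov}
|\{x:\|G_x-F_x\|>\eps^8\}|\le CU\eps\,c_2^{-m}\le CU\eps^{1/4}a^m\le a^m/2 .
\end{equation}

\textbf{Step 2.} A small-ball inequality. Split $[0,\ell]$ into at most $T\eps^{-4}$ intervals of length at most $\eps^4$. Let $x_i^\circ$ be the left endpoint of the interval containing $x_i$, and let $V_i$ be the span of $\gamma'(x_1^\circ),\dots,\gamma'(x_{i-1}^\circ)$. Define
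\[
\mathcal G=\{x\in[0,\ell]^m:\ \dist(\gamma'(x_i),V_i)>\eps^2\text{ for }i=1,\dots,m\}.
\]
Lemma \ref{lem:position} and Fubini's theorem give $|\mathcal G|\ge a^m$.

Consider a product of $m$ of the intervals that meets $\mathcal G$. There $\dist(\gamma'(x_i^\circ),V_i)\ge\eps^2-C_0\eps^4\ge\eps^2/2$ for each $i$. So the affine map
\[
x\mapsto F_{x^\circ}+\sum_i(x_i-x_i^\circ)\gamma'(x_i^\circ)
\]
multiplies $m$-dimensional volume by at least $(\eps^2/2)^m$. On this product it differs from $F_x$ by at most $mC_0\eps^8$. A ball of radius $u$ in $H$ meets an $m$-dimensional affine subspace in volume at most $(2u)^m$. Summing over the products, we obtain for every $g\in H$
\begin{equation}\label{eq:smallball}
|\{x\in\mathcal G:\|F_x-g\|\le2\eps^8\}|\le\Big(T\eps^{-4}\cdot\frac{2(2+mC_0)\eps^8}{\eps^2/2}\Big)^m\le\frac12(T\eps^{3/2})^m\le\frac12(\eps a)^m .
\end{equation}

\textbf{Step 3.} Select the points. By \eqref{eq:markov}, the set $\mathcal G'=\{x\in\mathcal G:\|G_x-F_x\|\le\eps^8\}$ has volume at least $a^m/2$. Pick points of $\mathcal G'$ one at a time. After picking $x'$, delete all $x$ with $\|G_x-G_{x'}\|\le\eps^8$. By \eqref{eq:smallball} with $g=G_{x'}$, each step deletes volume at most $\eps^ma^m/2$. So at least $\eps^{-m}$ points can be picked. \qed

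\subsection{Proof of Lemma \ref{lem:count}}

Put $\delta=\eps^8$, $P=\lceil\eps^{-m}\rceil$ and $\Xi=LD\log B/\eps$. Let $g_x(t)$ be the output of the network on $S_x$ before $f$.

\textbf{Step 1.} Separate the forecasts by few tests. Any two of the $P$ forecasts differ by more than $\delta/2$ on at least a fraction $\delta^2/(2U^2)$ of $(0,\ell]$. Draw $\lceil4U^2\delta^{-2}\log P\rceil$ independent uniform points. By a union bound, with positive probability every pair differs by more than $\delta/2$ at one of them. Fix such points.

The map $u\mapsto f(u)\wedge U$ clips to a subinterval of $[0,U]$. So if $G_x(y)>G_{x'}(y)+\delta/2$, then $g_x(t)\ge G_x(y)$ and $g_{x'}(t)\le G_{x'}(y)$ at $t=\ell+y$. There is then a level $\chi\in(\delta/4)\mathbb Z\cap[0,U]$ with
\begin{equation}\label{eq:test}
g_x(t)\ge\chi+\delta/8,\qquad g_{x'}(t)\le\chi-\delta/8 .
\end{equation}
Hence at most $\eps^{-C}$ tests $(t,\chi)$ separate all pairs in the sense of \eqref{eq:test}.

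\textbf{Step 2.} Make the last time step rational. Let $X=B(2T+2\sqrt D+2)$ and $\eta=\delta/(10L\sqrt DB^L)$. Lemma \ref{lem:rational} gives a rational function $\sigma$ within $\eta$ of $\tanh$ on $[-X,X]$, of degree $d\le C\log^5(X/\eta)\le\Xi^C$. For $t>\ell$, replace $\tanh$ by $\sigma$ in \eqref{eq:rnn}, keeping the exact vectors $h_m^{(l)}$ of the original network. Call the resulting output $\tilde g_x(t)$.

The original arguments of $\tanh$ have modulus at most $X-1$. By induction on $l$, the new arguments lie in $[-X,X]$, and layer $l$ changes by at most $l\sqrt DB^{l-1}\eta$ in Euclidean norm. Thus $|\tilde g_x(t)-g_x(t)|\le\delta/10$. By \eqref{eq:test}, the signs of $\tilde g_x(t)-\chi$ over the tests form $P$ distinct vectors.

\textbf{Step 3.} Count the sign vectors. Fix a basis of the column space of each $W_h^{(l)}$. The coordinates of the vectors $W_h^{(l)}h_m^{(l)}$, together with the last event time, form a point $w_x\in\mathbb R^{r+1}$. For fixed $t$, the arguments of the first layer are affine in $w_x$.

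Suppose the arguments of one layer are rational in $w_x$, with a common denominator and all degrees at most $e_l$. Then the same holds for the next layer, or for the output, with $e_{l+1}\le Dde_l+1\le2Dde_l$. No denominator vanishes at any $w_x$, because $\sigma$ has no pole in $[-X,X]$. So for each test, the sign of $\tilde g_x(t)-\chi$ is the sign at $w_x$ of a fixed polynomial of degree at most $2(2Dd)^L$, namely the numerator times the denominator. Lemma \ref{lem:warren} now gives
\[
\eps^{-m}\le P\le\big(16e(2Dd)^L\eps^{-C}\big)^{r+1}\le\Xi^{CL(r+1)} ,
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

If $m=0$, then $\kappa(\eps)<1+1/c_1$, and \eqref{eq:lower} holds because its left side is at least $\log(1/\eps)$. If $m\ge1$, then $m\ge c_1\kappa(\eps)/4$, and \eqref{eq:lower} follows from Lemmas \ref{lem:packing} and \ref{lem:count}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

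Apply Lemma \ref{lem:simulate} to the machine of Lemma \ref{lem:machine}. The network has the stated size. On $\Omega$ we have $l_f\le\lambda^*\le u_f$, so applying $f$ does not increase the error. Hence on $\Omega$,
\[
\int_0^T(\lambda-\lambda^*)^2\dd t\le2\eps^{3/2}+2T\eps^2+u_f^2|Z|\le C\eps^{3/2}.
\]
On every sequence $|\lambda-\lambda^*|\le u_f+B_0+C_0N_e$. By Lemma \ref{lem:tail} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:off}
\mathbb E\Big[\mathbf 1_{\Omega^c}\int_0^T(\lambda-\lambda^*)^2\dd t\Big]\le Cu_f^2\,\mathbb P(\Omega^c)^{1/2},
\end{equation}
which is at most $C\eps^{3/2}$. By \eqref{eq:sandwich}, $\ER(\lambda)\le C\eps^{3/2}\le\eps$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Put $\varphi(v)=v\kappa(e^{-v})$. By \eqref{eq:basic}, $\varphi(v)/v$ is nondecreasing, and $v_n\ge\frac12\sqrt{\log n}$ for large $n$.

(i) Let $v=c_3v_n$ for a small constant $c_3\le1/5$. Then $\varphi(v)\le2c_3\varphi(v_n/2)\le2c_3r\log n$. For large $n$, Theorem \ref{thm:upper} applies with $\eps=e^{-v}$ and $u_f=\log^2n$. The logarithm of the width it requires is at most $3Cc_3\log n$, which is at most $\frac14\log n$ if $c_3$ is small enough. Lemma \ref{lem:cfy} gives $\ER(\hat\lambda)\le e^{-v}+\tilde O(n^{-1/4})\le e^{-v/2}$.

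(ii) Let $C_1\ge2$, suppose $v_n\le(\log n)/C_1$, and put $v=C_1v_n$. By \eqref{eq:vn}, $\varphi(2v_n)>r\log n$, so $\varphi(v)>(C_1/2)r\log n$. For $\eps=e^{-v}$, the left side of \eqref{eq:lower} is at most $2rA(\log A+(2A+1)\log n)$. So \eqref{eq:lower} fails if $C_1$ is large enough in terms of $A$. Theorem \ref{thm:lower} then gives $\ER(\lambda)>e^{-17C_1v_n}$. \qed

\subsection{Proof of Theorem \ref{thm:log}}

By Lemma \ref{lem:tail}, choose $K=\lceil C\log N\rceil$ with $\mathbb P(N_e>K)\le N^{-4\nu}$. Let $\eta=N^{-\nu}$. The first $K$ neurons are
\[
h_1(t)=\tanh(\eta(t+2T)),\qquad h_p(t)=\tanh(h_{j,p-1}),\quad2\le p\le K,\quad t\in(t_j,t_{j+1}],
\]
where $h_{j,p}$ is the $p$-th coordinate of $h_j^{(1)}$. Put $z_{j,p}=h_{j,p}/\eta\in[0,3T]$. Then $z_{j,p}=0$ for $p>j$. For $p\le j$, the bound $|\tanh u-u|\le|u|^3/3$ gives $|z_{j,p}-(t_{j-p+1}+2T)|\le9T^3K\eta^2$.

Extend $\mu$ to a function in $W^{\nu,\infty}([-T,3T],C)$ that vanishes on $[2T,3T]$. When $N_e\le K$, the sum
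\[
\lambda_0(t)+\sum_{p=1}^K\mu(t+2T-z_{j,p})
\]
is within $CK^2\eta^2$ of $\lambda^*(t)$. Replace $\lambda_0$ and each copy of $\mu$ by the shallow network of Lemma \ref{lem:shallow}(a). All arguments are affine in $t$ and $h_{j,1},\dots,h_{j,K}$. So these units fit in the same layer, and $W_h^{(1)}$ has at most $K$ nonzero columns. The width is at most $CKN\log N$ and the norms are at most $N^C$.

Take $u_f=C\log N\ge B_0+C_0K$. The error is at most $CKN^{-\nu}$ on $\{N_e\le K\}$. The bound on $\ER$ follows from \eqref{eq:sandwich} and from \eqref{eq:off} applied to this event. Finally, Lemma \ref{lem:cfy} gives $\ER(\hat\lambda)=\tilde O(N^{-2\nu}+N/\sqrt n)=\tilde O(n^{-\nu/(2\nu+1)})$. \qed

\section{Proofs in Sections 5 and 6}

\subsection{Proof of Lemma \ref{lem:tail}}

Let $b=B_0\vee C_0$ and $b_*=be^{bT}$. Let $\xi$ be a standard exponential variable and, given $\xi$, let $Y$ be a Poisson process of rate $\xi be^{bt}$. The mean of $\xi$ given the past of $Y$ is $(1+Y(t-))e^{-bt}$. So $Y$ is the Yule process, with conditional intensity $b(1+Y(t-))$. After $j$ events the Hawkes intensity is at most $b(1+j)$. If both processes are built by thinning one planar Poisson process, then by induction over the events, every Hawkes event is an event of $Y$. In particular $\mathbb P(N_e\ge K)\le\mathbb P(Y(T)\ge K)=(1-e^{-bT})^K$.

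Since $\mathbb E\xi^{K+1}=(K+1)!$, the expected number of increasing $(K+1)$-tuples of events of $Y$ with span at most $3a$ is at most
\[
(K+1)!\,b_*^{K+1}\,\frac{T(3a)^K}{K!}\le b_*T(6b_*a)^K .
\]
If $a/T\le(6b_*T)^{-2}$, this is at most $b_*T(a/T)^{K/2}$. Otherwise $a/T$ is bounded below, and the second claim follows from the first with a smaller $c$. \qed

\subsection{Proof of Lemma \ref{lem:machine}}

In this proof $m=\kappa(\eps)$ and $a=T\eps^{1/m}\ge\Delta$. Give $\mathbb R^\Gamma$ the norm $\|g\|^2=Q^{-1}\sum_{t\in\Gamma}g(t)^2$. For $\xi\le\tau$ in $\Gamma$, define $g_{\tau,\xi}\in\mathbb R^\Gamma$ by $g_{\tau,\xi}(t)=\mu(t-\xi)$ for $t\ge\tau$ and $g_{\tau,\xi}(t)=0$ for $t<\tau$.

\textbf{Step 1.} Construct the subspaces. We claim that for each $\tau\in\Gamma$ there is a subspace $V_\tau\subset\mathbb R^\Gamma$ of dimension at most $2m$ with
\begin{equation}\label{eq:Vtau}
\dist(g_{\tau,\xi},V_\tau)\le\eps\qquad\text{whenever }2a\le\xi\le\tau-2a .
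\end{equation}
If $\tau<4a$, take $V_\tau=\{0\}$. Otherwise put $w=\ell-2a$, $u=\tau-4a$ and $v=T-\tau$, so that $u+v=2w$. For $t\ge\tau$, write $t-\xi=2a+x+y$ with $x=\tau-2a-\xi\in[0,u]$ and $y=t-\tau\in[0,v]$.

Suppose $u\le w$. For $y\le w$, apply \eqref{eq:kappa} at the point $(a+x,a+y)$. For $y>w$, apply it at $(a+x+w-u,\ a+y-w+u)$. Both points lie in $[a,\ell-a]^2$. So $\mu(t-\xi)$ is within $\eps$ of a sum of $2m$ products of a function of $\xi$ and a function of $t$. If $u>w$, then $v<w$, and the same holds after exchanging the roles of $x$ and $y$. The $2m$ functions of $t$, set to zero for $t<\tau$, span $V_\tau$.

Let $\Pi_\tau$ be the orthogonal projection onto $V_\tau$. Let $e_{\tau,1},\dots,e_{\tau,2m}$ be an orthonormal basis of $V_\tau$, padded with zero vectors.

\textbf{Step 2.} Define $\Omega$. Let $N_0=\lceil C\log(1/\eps)\rceil$ and $K_0=\lceil Cm\rceil$. Let $\Omega$ be the event that $N_e\le N_0$, no event lies in $Z$, and no closed interval of length $3a$ contains more than $K_0$ events. The expected number of events in $Z$ is at most $(B_0+C_0\mathbb EN_e)|Z|$. By Lemma \ref{lem:tail}, $\mathbb P(\Omega^c)\le C\eps^4$ if the constants in $N_0$ and $K_0$ are large enough. From now on we work on $\Omega$.

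\textbf{Step 3.} Construct two queues. Each queue has $K_0$ registers. A register holds $1+\bar t_i/\Delta$ for a stored event, or $0$ if it is empty. At the event $t_j$, if $\bar t_j<2a$, the first queue shifts by one place and receives the event. Otherwise the second queue does so. The other queue is unchanged. These rules have the form \eqref{eq:machine}.

The first queue receives only events in $[0,3a]$, so it never overflows. If $t_j$ pushes $t_i$ out of the second queue, then $[t_i,t_j]$ contains $K_0+1$ events, so $t_j-t_i>3a$. We then call $t_i$ \emph{retired}. Every event retired at or before step $j$ satisfies $2a\le\bar t_i\le\bar t_j-2a$.

\textbf{Step 4.} Construct the linear state. Let $Y_j=\sum_ig_{\bar t_j,\bar t_i}$, summed over the events retired at or before step $j$. Then $Y_j=\Theta_jY_{j-1}+E_j$. Here $\Theta_j$ is multiplication by $\mathbf 1\{t\ge\bar t_j\}$, and $E_j=g_{\bar t_j,\bar t_i}$ if an event $t_i$ retires at step $j$, with $E_j=0$ otherwise. Note that $E_j$ is a function of $\bar t_j$ and of the last register of the second queue at step $j-1$.

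Use $2m$ further registers. With $[\cdot]$ denoting a nearest integer, set
\[
d_{j,p}=\sum_{q=1}^{2m}\big[d_{j-1,q}\langle\Theta_je_{\bar t_{j-1},q},e_{\bar t_j,p}\rangle\big]+\big[\eps^{-1}\langle E_j,e_{\bar t_j,p}\rangle\big],\qquad
\tilde Y_j=\eps\sum_{p=1}^{2m}d_{j,p}e_{\bar t_j,p}.
\]
This update has the form \eqref{eq:machine}, with table entries bounded by $M$. Entries that have not been specified are set to zero. Rounding makes $\tilde Y_j$ differ from $\Pi_{\bar t_j}(\Theta_j\tilde Y_{j-1}+E_j)$ by at most $3m^2\eps$ in norm. Both $\Pi_{\bar t_j}$ and $\Theta_j$ are contractions, and $\|\Pi_{\bar t_j}Y_j-Y_j\|\le N_0\eps$ by \eqref{eq:Vtau}. Hence
\[
\|\tilde Y_j-Y_j\|\le\|\tilde Y_{j-1}-Y_{j-1}\|+(N_0+3m^2)\eps .
\]
So $\|\tilde Y_j-Y_j\|\le C\eps\log^3(1/\eps)$ for all $j\le N_e$. In particular $|d_{j,p}|\le(C_0N_0+1)/\eps\le M$, and the sequence is admissible.

\textbf{Step 5.} Bound the output error. For $t\in(t_j,t_{j+1}]$, set
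\[
\mathrm{out}(t)=\lambda_0(\bar t)+\sum_{t_i\text{ in a queue}}\mu(\bar t-\bar t_i)+\tilde Y_j(\bar t).
\]
This has the form \eqref{eq:machine}. Its tables are bounded by $M$, because $\eps|e_{\tau,p}(\bar t)|\le\eps\sqrt Q\le1$. With $Y_j$ in place of $\tilde Y_j$, the output would be $\lambda_0(\bar t)+\sum_{i\le j}\mu(\bar t-\bar t_i)$, which is within $(B_0+C_0N_0)\Delta$ of $\lambda^*(t)$. Therefore
\[
\int_0^T(\mathrm{out}-\lambda^*)^2\dd t\le CN_0^2\eps^2+2T\sum_{j\le N_e}\|\tilde Y_j-Y_j\|^2\le C\eps^2\log^7(1/\eps)\le\eps^{3/2}.
\]
The machine has $2K_0+2m\le C\kappa(\eps)$ registers. \qed

\subsection{Proof of Lemma \ref{lem:simulate}}

We may assume $r\le K$. Put $g=\lceil K/r\rceil$ and split the registers into $r$ nonempty groups of size at most $g$. Encode the contents $d_1,d_2,\dots$ of a group by the integer $\sum_i(2M+1)^{i-1}d_i$. This code is linear, and it is injective on contents in $\{-M,\dots,M\}$. Let $z_{j,\alpha}$ be the code of group $\alpha$ at step $j$. By \eqref{eq:machine}, there are functions $\Phi_{\alpha\beta}$, bounded by $\eps^{-Cg}$, such that on admissible sequences
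\[
z_{j,\alpha}=\sum_{\beta=1}^r\Phi_{\alpha\beta}(t_j,t_{j-1},z_{j-1,\beta}),\qquad
\mathrm{out}(t)=\sum_{\beta=1}^r\Phi_{0\beta}(t,t_j,z_{j,\beta}).
\]

Regard $\Phi_{\alpha\beta}(t,t',z)$ as defined for $t,t'\in[0,T]\setminus Z$ and $z$ within $1/4$ of a code, by rounding $z$. It is then constant on boxes whose mutual distances are at least $(\eps^4\Delta)\wedge\frac12$, so it is $\eps^{-Cg}$-Lipschitz. Extend it to $[0,T]^2\times[-(2M+1)^g,(2M+1)^g]$ with the same bound and Lipschitz constant. After rescaling, Lemma \ref{lem:shallow}(b) gives a shallow network $\hat\Phi_{\alpha\beta}$ within $\eps/(4r)$ of the extension. Its number of terms and its coefficients are at most $\eps^{-Cg}$.

Place the units of all $\hat\Phi_{\alpha\beta}$ in one layer:
\[
h(t)=\tanh\big(W_x(t,t_j)^\top+W'\hat z_j+b\big),\qquad\hat z_j=W''h_j\in\mathbb R^r .
\]
Row $\alpha$ of $W''$ holds the outer coefficients of $\sum_\beta\hat\Phi_{\alpha\beta}$, and the output layer holds those of $\sum_\beta\hat\Phi_{0\beta}$. The recurrent matrix $W'W''$ has rank at most $r$. The width and all norms are at most $\eps^{-Cg}$.

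We have $\hat z_0=0=z_0$ and $t_0\notin Z$. If $\|\hat z_{j-1}-z_{j-1}\|_\infty\le1/4$, then replacing $z_{j-1}$ by $\hat z_{j-1}$ does not change any value of $\Phi_{\alpha\beta}$, so $\|\hat z_j-z_j\|_\infty\le\eps/4$. By induction this holds for all $j$. The same argument bounds the output error by $\eps/4$ for $t\notin Z$. \qed

\subsection{Proof of Theorem \ref{thm:kernels}}

(i) If $\mu$ solves an equation of order $m$, then all functions $\mu(x+\cdot)$ lie in its $m$-dimensional solution space, so $\kappa\le m$.

Conversely, suppose that $\kappa(\eps)$ does not tend to infinity. By monotonicity it equals a fixed $m$ for all small $\eps$, and the margin $T\eps^{1/m}$ tends to zero. Every $(m+1)\times(m+1)$ matrix $(\mu(x_p+y_q))$ with nodes in $(0,\ell)$ is then a limit of singular matrices, and so is singular. By continuity, the span $V$ of the functions $\gamma(x)$, $x\in[0,\ell]$, has dimension at most $m$. It is closed, so it contains $\gamma'(x)$, which is also the derivative of $\gamma(x)$ in $y$. Thus $\mathrm d/\mathrm dy$ maps $V$ into itself. By the Cayley--Hamilton theorem, $\mu$ solves one equation with constant coefficients on every interval $[x,x+\ell]$, and hence on $[0,T]$.

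For the lower bounds in (ii) and (iii), let $m=\kappa(\eps)$. If $T\eps^{1/m}>T/8$, then $m>\log(1/\eps)/\log8$ and we are done. Otherwise \eqref{eq:kappa} holds at the nodes $x_p=T/8+pT/(4m)$, $0\le p\le m$. The least singular value $\sigma_{\min}$ of the matrix $(\mu(x_p+x_q))_{p,q=0}^m$ is then at most $(m+1)\eps$.

(ii) With $\zeta_q=e^{-\beta Tx_q/(2m)}$, we have
\[
\mu(x_p+x_q)=\alpha e^{-\beta x_p^2}\cdot\zeta_q^{\,p}\cdot e^{-\beta x_q^2-\beta Tx_q/4}.
\]
The outer factors are bounded below. The nodes $\zeta_q\in(0,1)$ are at least $c/m^2$ apart. The entries of the inverse Vandermonde matrix are coefficients of Lagrange polynomials, so they have modulus at most $(2m^2/c)^m$. Hence $\sigma_{\min}\ge e^{-Cm\log(2m)}$, and $\log(1/\eps)\le Cm\log(2m)$. For the upper bound, write $\mu(x+y)=\alpha e^{-\beta x^2}e^{-\beta y^2}e^{-2\beta xy}$. The first $m'$ Taylor terms of $e^{-2\beta xy}$ give $m'$ products with error at most $C^{m'}/m'!$ on $[0,\ell]^2$.

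(iii) We have $\mu(t)=c_\rho\int_0^\infty\omega^{\rho-1}e^{-(\beta+t)\omega}\dd\omega$ with $c_\rho>0$. For $w\in\mathbb R^{m+1}$, put $P(\zeta)=\sum_pw_p\zeta^p$, and let $I=[e^{-T/2},e^{-T/4}]$. Keeping only $\omega\in[m,2m]$, we get
\[
\sum_{p,q}w_pw_q\mu(x_p+x_q)=c_\rho\int_0^\infty\omega^{\rho-1}e^{-(\beta+T/4)\omega}P\big(e^{-\omega T/(4m)}\big)^2\dd\omega\ge e^{-Cm}\int_IP(\zeta)^2\dd\zeta .
\]
The orthonormal Legendre polynomials of $I$ of degree at most $m$ have coefficients bounded by $C^m$. Expanding $P$ in them gives $\int_IP^2\ge e^{-Cm}\|w\|_2^2$. Hence $\sigma_{\min}\ge e^{-Cm}$, and $\log(1/\eps)\le Cm$. The upper bound is \eqref{eq:basic}. \qed

\section{Supporting Lemmas}

\begin{lemma}[\cite{warren}, in the form given in \cite{gj}]\label{lem:warren}
Let $J\ge1$ real polynomials in $q$ variables have degree at most $d\ge1$. Their signs take at most $(8edJ)^q$ values in $\{-1,0,1\}^J$.
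\end{lemma}

The usual statement is $(8edJ/q)^q$ for $J\ge q$. Listing each polynomial $q$ times gives the form above.

\begin{lemma}[Special case of {\cite[Lemma 1 and Theorem 3]{cfy}}]\label{lem:cfy}
Suppose $\mathbb P(N_e\ge K)\le e^{-cK}$ for all $K$. Let $\mathcal F$ be a set of one-layer RNN-TPPs of width at most $D\le n$ and norms at most $n^C$, with fixed $l_f\le1$ and $1<u_f\le\log^2n$. With probability at least $1-1/n$, the empirical and expected losses differ by $\tilde O(D/\sqrt n)$ uniformly on $\mathcal F$. On this event, every ERM over $\mathcal F$ satisfies $\ER(\hat\lambda)\le\inf_{\mathcal F}\ER+\tilde O(D/\sqrt n)$.
\end{lemma}

The tail condition holds by Lemma \ref{lem:tail}. We use Lemma \ref{lem:cfy} only for the statements about the ERM.

\begin{lemma}\label{lem:rational}
For $X\ge2$ and $0<\eta<1/2$, there is a rational function of degree at most $C\log^5(X/\eta)$ that has no pole in $[-X,X]$ and is within $\eta$ of $\tanh$ there.
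\end{lemma}

\begin{proof}
Let $x_0=\log(4/\eta)$. Let $P$ be a Taylor polynomial of $\sinh$, of degree $O(x_0)$, with error at most $\eta/4$ on $[-x_0,x_0]$. It is odd and increasing. The map $\omega(u)=u/\sqrt{1+u^2}$ is increasing and $1$-Lipschitz, and $\tanh=\omega\circ\sinh$. So $|\omega\circ P-\tanh|\le\eta/4$ on $[-x_0,x_0]$. For $x\ge x_0$, both functions lie in $[1-\eta/2,1]$. Hence they differ by at most $\eta/2$ on $\mathbb R$.

Put $Y=1+P(X)^2$, so that $\log Y\le C\log^2(X/\eta)$. By Newman's theorem \cite{newman}, for $q\ge5$ there is an even rational function of degree $O(q)$ within $3e^{-\sqrt q}$ of $|u|$ on $[-1,1]$. Substituting $y=Yu^2$ gives a rational function $\varrho$ of degree $O(\log^4(X/\eta))$ with $|\varrho(y)-\sqrt y|\le\eta/4$ on $[0,Y]$. Then $P/\varrho(1+P^2)$ is within $\eta/2$ of $\omega\circ P$ on $[-X,X]$.
\end{proof}

Rates like those in the next lemma are classical \cite{mhaskar}. We include a proof because we need polynomial bounds on the coefficients.

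\begin{lemma}\label{lem:shallow}
(a) Let $g\in W^{\nu,\infty}([0,1],\Lambda)$ with $\nu,\Lambda\ge1$, and let $N\ge3$. There is a shallow network within $C\Lambda N^{-\nu}$ of $g$, with at most $CN\log N$ terms and coefficients bounded by $C\Lambda N^2$. Here $C$ depends only on $\nu$.

(b) Let $g:[0,1]^3\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz, with $\Lambda\ge2$. There is a shallow network within $1/\Lambda$ of $g$ whose number of terms and coefficients are bounded by $\Lambda^C$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
(a) We may assume $\Lambda=1$. Extend $g$ to a $2\pi$-periodic function in $W^{\nu,\infty}(\mathbb R,C)$. By Jackson's theorem, it is within $CN^{-\nu}$ of a real trigonometric polynomial $P$ of degree $N$. As $P$ is bounded, the moduli of the Fourier coefficients of $P'$ sum to at most $CN^2$.

The function $\psi=\tanh'$ has Fourier transform $\hat\psi(\xi)=\pi\xi/\sinh(\pi\xi/2)$. This is at least $1$ on $[-1,1]$ and at most $Ce^{-|\xi|}$ everywhere. Let $h=1/((\nu+2)\log N)$. For $|\xi|\le1$, Poisson summation gives
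\[
h\sum_{q\in\mathbb Z}e^{i\xi qh}\psi(u-qh)=\sum_{q\in\mathbb Z}\hat\psi(\xi+2\pi q/h)\,e^{i(\xi+2\pi q/h)u}=\hat\psi(\xi)e^{i\xi u}+O(N^{-\nu-2}).
\]
For $u\in[0,N]$, the terms on the left with $|qh|>2N$ contribute $O(e^{-N})$. Take $u=Nx$ and $\xi=\omega/N$ for each frequency $\omega$ of $P'$, sum, and take real parts. Then $P'$ is within $CN^{-\nu}$ on $[0,1]$ of a combination of the functions $\psi(Nx-qh)$, $|q|\le2N/h$, with coefficients bounded by $ChN^2$. Integrate from $0$ to $x$, and write the constant term as a multiple of $\tanh(1)$.

(b) Extend $g$ by reflection to be even and $2$-periodic in each variable. Its tensor Fej\'er mean of order $q$ has error at most $C\Lambda q^{-1/2}$, which is below $1/(2\Lambda)$ for some $q\le C\Lambda^4$. This mean is a sum of at most $(2q+1)^3$ terms $a_\omega\cos(\pi\omega^\top x)$, with $|a_\omega|\le\Lambda$ and $\|\omega\|_\infty\le q$. Approximate each term within $1/(2\Lambda(2q+1)^3)$ by part (a) with $\nu=1$, as a function of $\omega^\top x\in[-3q,3q]$.
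\end{proof}

\begin{thebibliography}{99}
\bibitem{aurzada} F. Aurzada, S. Dereich, M. Scheutzow and C. Vormoor. High resolution quantization and entropy coding of jump processes. \emph{Journal of Complexity}, 25, 2009. arXiv:0712.0964.
\bibitem{cfy} Z. Chen, G. Fang and W. Yu. On non-asymptotic theory of recurrent neural networks in temporal point processes. arXiv:2406.00630, 2024.
\bibitem{daley} D. J. Daley and D. Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, Volume I. Springer, 2003.
\bibitem{dewilde} P. Dewilde and A.-J. van der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{du} N. Du, H. Dai, R. Trivedi, U. Upadhyay, M. Gomez-Rodriguez and L. Song. Recurrent marked temporal point processes: Embedding event history to vector. \emph{KDD}, 2016.
\bibitem{duarte} A. Duarte, E. L\"ocherbach and G. Ost. Stability, convergence to equilibrium and simulation of non-linear Hawkes processes with memory kernels given by the sum of Erlang kernels. \emph{ESAIM: Probability and Statistics}, 23, 2019.
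\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{gt} S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 280, 2001.
\bibitem{hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58, 1971.
\bibitem{khabou} M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.
\bibitem{li} Z. Li, J. Han, W. E and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. \emph{ICLR}, 2021.
\bibitem{mo} F. Mastrogiuseppe and S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. \emph{Neuron}, 99, 2018.
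\bibitem{mei} H. Mei and J. Eisner. The neural Hawkes process: A neurally self-modulating multivariate point process. \emph{NeurIPS}, 2017.
\bibitem{mhaskar} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation}, 8, 1996.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11, 1964.
\bibitem{ss} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50, 1995.
\bibitem{song} Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
\bibitem{telgarsky} M. Telgarsky. Neural networks and rational functions. \emph{ICML}, 2017.
\bibitem{wang} S. Wang, Z. Li and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. \emph{ICLR}, 2024.
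\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 1968.
\end{thebibliography}

\end{document}
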